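# Operator-norm self-normalized concentration for sequential operator learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized inequalities bound an adaptively collected sum of Hilbert-valued noise by a log-determinant. When the summands are operators, this quantity adds up the contributions of all output directions, even if only the worst direction matters. We prove a time-uniform inequality in operator norm. It is governed by a positive operator whose trace is the log-determinant: the bound depends on the largest eigenvalue of this operator, and the log-determinant itself enters only through its logarithm. The hypotheses are those of the Hilbert-space theorem of Oliveira (2026), which is recovered with the same constants for operators with one column. The bound is optimal up to a universal factor. We apply it to operator regression with adaptive inputs and adaptive noise covariances, and to symmetric noise without moments.

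## 1 Introduction

Confidence bounds for regression on dependent data usually rest on a self-normalized inequality. Oliveira (2026, Theorem 3.1) proves the following version for operator learning. Let $S_t$ be a sum of conditionally sub-Gaussian elements of a Hilbert space, let $V_t$ be the sum of their predictable trace-class covariance proxies, and let $U$ be a fixed regularizer. Then, with probability at least $1-\delta$, for all $t$,

$$\|S_t\|_{(U+V_t)^{-1}}^2\le \log\det(I+U^{-1/2}V_tU^{-1/2})+2\log(1/\delta).\tag{1}$$

In operator learning, $S_t$ is itself an operator, and (1) treats it as a vector in the Hilbert–Schmidt class. Uniform control of prediction errors needs only the operator norm of the normalized sum, which can be far smaller. Without self-normalization, matrix concentration exploits this difference by replacing a trace with a largest eigenvalue, at a logarithmic cost. We obtain the corresponding strengthening of (1).

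**Contribution.** We introduce a predictable positive operator $\Gamma_t$ whose trace is a log-determinant. Theorem 3.1 bounds the squared operator norm of the self-normalized sum by a constant times

$$\|\Gamma_t\|_{\rm op}\,\frac{\log(2+\operatorname{tr}\Gamma_t)}{\log(1+\|\Gamma_t\|_{\rm op})}+\log(1/\delta).$$

Both spaces may be infinite-dimensional, and the increments need no rank-one, product or commuting structure. The precise statement reduces exactly to (1) when the domain is one-dimensional. Theorem 3.2 gives a matching lower bound, including the logarithm in the denominator. Proposition 3.3 shows that no larger Schatten class can take the place of the trace class.

**Related work.** Inequality (1) goes back to de la Peña et al. (2009), Abbasi-Yadkori et al. (2011) and Abbasi-Yadkori (2012). Lattimore (2023) showed that its continuous-time form cannot be improved in general. Recent extensions treat other tail conditions and choices of regularizer (Whitehouse et al., 2023; Akhavan et al., 2025; Chugg and Ramdas, 2025; Janz, 2026). They all concern a Hilbert norm.

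The closest operator-norm bounds come from system identification (Sarkar and Rakhlin, 2019; Ziemann et al., 2023, Section 4). They treat rank-one increments by covering the output sphere, and so pay for both the full log-determinant and the output dimension. Matrix martingale inequalities have logarithmic dimension dependence (Tropp, 2011; Minsker, 2017; Howard et al., 2020; Martinez-Taboada and Ramdas, 2026), but they compare the sum with the norm of its variance and do not whiten it by the variance operator. To our knowledge, no earlier result combines adaptive whitening with logarithmic dimension dependence.

For Gaussian series with deterministic coefficients, the analogous tool is the noncommutative Khintchine inequality (Lust-Piquard, 1986; Buchholz, 2001). Unequal row and column variances were studied by Haagerup and Thorbjørnsen (1999). Our treatment of sub-Gaussian noise builds on Talagrand's majorizing measure theorem and on the tensorization argument of Liu (2025), as used by van Handel (2025).

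## 2 Background and problem formulation

**Notation.** Hilbert spaces are real and separable. We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $\preceq$ for the semidefinite order, and $\|h\|_B^2=\langle h,Bh\rangle$. The operator $h\otimes v$ maps $w$ to $\langle v,w\rangle h$.

Fix Hilbert spaces $\mathcal K$ and $\mathcal H$, and let $m=\dim\mathcal K\in\mathbb N\cup\{\infty\}$. Let $\mathcal E=\mathcal S_2(\mathcal K,\mathcal H)$ be the Hilbert space of Hilbert–Schmidt operators. For a positive-semidefinite trace-class operator $\Sigma$ on $\mathcal E$, let $G_\Sigma$ be a centred Gaussian element of $\mathcal E$ with covariance $\Sigma$. The symbol $\mathbb E_G$ integrates over this auxiliary variable only. Finally, put

$$\ell(g)=\frac{g}{\log(1+g)}\quad(g>0),\qquad \ell(0)=1.$$

**Operator-valued increments.** Let $(\eta_t)_{t\ge1}$ be $\mathcal E$-valued and adapted to a filtration $(\mathfrak F_t)_{t\ge0}$. As in Oliveira (2026), assume that there are predictable positive-semidefinite trace-class operators $\Sigma_t$ with

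$$\mathbb E\big[e^{\langle H,\eta_t\rangle}\mid\mathfrak F_{t-1}\big]\le e^{\|H\|_{\Sigma_t}^2/2}\qquad(H\in\mathcal E).\tag{2}$$

Choose predictable bounded positive-semidefinite operators $B_t$ on $\mathcal H$ and a constant $\sigma\in(0,1]$ such that

$$\mathbb E_G[G_{\Sigma_t}G_{\Sigma_t}^*]\preceq B_t,\qquad \|h\otimes v\|_{\Sigma_t}^2\le\sigma^2\|h\|_{B_t}^2\|v\|^2\quad(h\in\mathcal H,\ v\in\mathcal K).\tag{3}$$

This places no restriction on the process. By Cauchy–Schwarz, the *canonical choice* $B_t=\mathbb E_G[G_{\Sigma_t}G_{\Sigma_t}^*]$, $\sigma=1$ always satisfies (3).

For a fixed boundedly invertible positive-definite $U$ on $\mathcal H$, set

$$S_t=\sum_{i\le t}\eta_i,\qquad W_t=U+\sum_{i\le t}B_i,\qquad \rho_t=\|W_t^{-1/2}S_t\|_{\rm op}.$$

**The operator log-determinant.** Define positive trace-class operators on $\mathcal K$ by

$$\Delta(W,\Sigma,B)=\int_0^1\mathbb E_G\big[G_\Sigma^*(W+sB)^{-1}G_\Sigma\big]\,ds,\qquad \Gamma_t=\sum_{i\le t}\Delta(W_{i-1},\Sigma_i,B_i),$$

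and write

$$g_t=\|\Gamma_t\|_{\rm op},\qquad \gamma_t=\operatorname{tr}\Gamma_t.$$

For the canonical choice, $\operatorname{tr}\Delta=\int_0^1\operatorname{tr}[(W+sB)^{-1}B]\,ds=\log\det(I+W^{-1}B)$. These terms telescope to

$$\gamma_t=\log\det(U^{-1/2}W_tU^{-1/2}).\tag{4}$$

For example, let $\eta_t=\varepsilon_tA_t$ with $A_t$ predictable and $\varepsilon_t$ a conditionally $1$-sub-Gaussian scalar. The push-through identity gives

$$\Gamma_t=\sum_{i\le t}\log\big(I+A_i^*W_{i-1}^{-1}A_i\big).\tag{5}$$

This is the usual sequential expansion of the log-determinant with the trace omitted.

## 3 Main result

**Theorem 3.1 (Self-normalized concentration in operator norm).** *There is a universal constant $c_\star$ such that, under (2) and (3), for every $\delta\in(0,1]$, with probability at least $1-\delta$, simultaneously for all $t\in\mathbb N$,*

$$\|W_t^{-1/2}S_t\|_{\rm op}\le\sqrt{g_t+2\sigma^2\log(1/\delta)}+c_\star\sqrt{\ell(g_t)\,\log\min\{m,\,2+\gamma_t\}}.\tag{6}$$

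When $m=1$, the last term vanishes. The canonical choice then gives $W_t=U+V_t$ and $g_t=\gamma_t$, so by (4) inequality (6) is exactly (1).

For every $m$ we have $\ell(g_t)\log(2+\gamma_t)\le\ell(\gamma_t)\log(2+\gamma_t)\le1+\gamma_t$. The squared radius is therefore always $O(1+\gamma_t+\log(1/\delta))$. When $g_t$ is bounded, it drops to $O(\log(2+\gamma_t)+\log(1/\delta))$. The next result shows that (6) interpolates correctly between these extremes.

**Theorem 3.2 (Optimality).** *There is a universal $c>0$ with the following property. Let $m\in\mathbb N\cup\{\infty\}$, $1\le g\le\gamma$ and $\delta\in(0,1/4]$. There is a Gaussian increment $\eta_1$, canonically normalized, with $\dim\mathcal K\le m$, $g_1\le g$ and $\gamma_1\le\gamma$, such that*

$$\mathbb P\Big[\rho_1^2\ge c\big(g+\log(1/\delta)+\ell(g)\log\min\{m,2+\gamma\}\big)\Big]>\delta.$$

Since the trace enters (6) only logarithmically, one might hope to replace it by a weaker norm. This is impossible.

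**Proposition 3.3 (The trace is needed).** *For every $p>1$ and $n\in\mathbb N$ there are conditionally Gaussian increments, canonically normalized, with $\|\Gamma_n\|_p\le1$ almost surely and $\mathbb P[\rho_n^2\ge n/4]\ge1/2$.*

The proof of Theorem 3.1 has three steps.

1. A trace-exponential supermartingale bounds $\rho_t^2$ in expectation for Gaussian increments (Lemma B.1).
2. An infimum-convolution inequality turns this into a time-uniform tail bound for all sub-Gaussian increments, with the exact confidence term $\sigma\sqrt{2\log(1/\delta)}$ (Lemma B.2 and Proposition B.3).
3. Averaging over the sphere handles small $m$ (Lemma B.4).

Appendix C assembles these steps and proves the other stated results.

## 4 Applications to operator learning

### 4.1 Linear regression in operator norm

Let $F_\star:\mathcal U\to\mathcal V$ be a bounded linear operator between Hilbert spaces. In round $t$ we choose a batch of inputs, represented by a predictable bounded operator $M_t$ from a Hilbert space $\mathcal B$ to $\mathcal U$, and observe

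$$Y_t=F_\star M_t+\Xi_t.$$

The adapted noise $\Xi_t\in\mathcal S_2(\mathcal B,\mathcal V)$ is conditionally sub-Gaussian with a predictable trace-class proxy. Let $Z_t$ be an auxiliary Gaussian element whose covariance is that proxy. For $\lambda>0$, define the ridge estimator and an information operator by

$$C_t=\lambda I+\sum_{i\le t}M_iM_i^*,\qquad \widehat F_t=\sum_{i\le t}Y_iM_i^*C_t^{-1},\qquad \Lambda_t=\sum_{i\le t}\mathbb E_G\big[Z_i\log(I+M_i^*C_{i-1}^{-1}M_i)Z_i^*\big].$$

**Theorem 4.1 (Regression error).** *Suppose there are constants $0<s^2\le\tau$ with $\mathbb E_G[Z_t^*Z_t]\preceq\tau I$ and $\mathbb E_G\langle v,Z_tb\rangle^2\le s^2\|v\|^2\|b\|^2$ for all $t,v,b$. With probability at least $1-\delta$, for all $t\in\mathbb N$ and $u\in\mathcal U$,*

$$\|(\widehat F_t-F_\star)u\|\le\|u\|_{C_t^{-1}}\big(\sqrt\lambda\,\|F_\star\|_{\rm op}+r_t\big),$$

*where*

$$r_t=\sqrt{\|\Lambda_t\|_{\rm op}+2s^2\log(1/\delta)}+c_\star\sqrt{\tau\,\ell(\|\Lambda_t\|_{\rm op}/\tau)\log(2+\operatorname{tr}\Lambda_t/\tau)}.$$

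For single inputs $u_t$ and noise proxies $N_t$ on $\mathcal V$, the conditions read $\operatorname{tr}N_t\le\tau$ and $\|N_t\|_{\rm op}\le s^2$. In this case $\Lambda_t=\sum_{i\le t}\log(1+\|u_i\|^2_{C_{i-1}^{-1}})N_i$. The $N_t$ may depend on the past, and need neither a common eigenbasis nor a common trace-class majorant.

Two simple designs show how $r_t$ compares with the noise radius in Oliveira (2026, Theorem 4.1). Take $\lambda=s=\tau=1$, a fixed $\delta$, and orthonormal sequences $(e_j)$ in $\mathcal U$ and $(f_j)$ in $\mathcal V$.

- Query each of $e_1,\dots,e_d$ exactly $T\ge3$ times, with standard Gaussian noise along $f_j$ at input $e_j$. The earlier squared radius is of order $d\log T$. Here $r_t^2=O\big(\log T\,(1+\log d/\log\log T)\big)$.
- Query $e_1$ in every round, with standard Gaussian noise along $f_t$ in round $t$. The earlier squared radius is of order $t$, so the resulting error bound does not tend to zero. Here $\|\Lambda_t\|_{\rm op}=\log2$ and $\operatorname{tr}\Lambda_t=\log(1+t)$. Thus $r_t^2=O(\log\log t)$, and the error at $e_1$ is $O(\sqrt{\log\log t/t})$.

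### 4.2 Symmetric noise without moments

As in the scalar theory (de la Peña, 1999), conditional symmetry allows the observed increments to serve as their own proxies.

**Corollary 4.2.** *Let $(\eta_t)$ be adapted and $\mathcal E$-valued, and suppose that $\eta_t$ and $-\eta_t$ have the same law given $\mathfrak F_{t-1}$. Then the conclusion of Theorem 3.1 holds with*

$$\sigma=1,\qquad W_t=U+\sum_{i\le t}\eta_i\eta_i^*,\qquad \Gamma_t=\sum_{i\le t}\log(I+\eta_i^*W_{i-1}^{-1}\eta_i).$$

## 5 Discussion

The log-determinant of the normalizer is the trace of an operator that records how information is spread over the output directions. The norm and trace of this operator determine the worst-case size of the self-normalized operator norm, up to a universal factor.

This optimality is in terms of $(g_t,\gamma_t,m,\delta)$, and particular processes can admit smaller bounds. For instance, if every increment is a multiple of one fixed operator, it can be better to identify $\mathcal E$ with $\mathcal S_2(\mathbb R,\mathcal E)$ and use the case $m=1$. We have not optimized $c_\star$. Theorem 4.1 also does not cover sensing operators that change between rounds, since the least-squares normalization then acts on both sides of $S_t$.

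## A Further background

### A.1 Definitions

**Logarithmic mean.** For $p,p'>0$, let $L(p,p')=\int_0^1p^s(p')^{1-s}\,ds$. This equals $(p-p')/\log(p/p')$ when $p\ne p'$. It is symmetric, increasing in each argument, and lies between the geometric and arithmetic means. Since $\ell(g)=L(1+g,1)$, the function $\ell$ is increasing, and

$$\sqrt{1+g}\le\ell(g)\le1+g/2,\qquad \ell(2g)\le2\ell(g).\tag{7}$$

For every $g>0$ we also have

$$L(p,p')\le\frac{p+2gp'}{\log(1+2g)}.\tag{8}$$

Indeed, if $p\ge(1+2g)p'$, then $L(p,p')\le p/\log(1+2g)$. Otherwise $L(p,p')\le L((1+2g)p',p')=2gp'/\log(1+2g)$.

**Infimum convolution.** For a finite nonnegative convex function $f$ on a Euclidean space and $\Sigma\succeq0$, let

$$\mathsf M_\Sigma f(y)=\inf_w\Big\{f(y-\Sigma^{1/2}w)+\tfrac12\|w\|^2\Big\}.$$

This function is again finite, nonnegative and convex, and its convex conjugate is $f^*+\frac12\|\cdot\|_\Sigma^2$. By biconjugation,

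$$\mathsf M_\Sigma f(y)=\sup_h\Big\{\langle h,y\rangle-f^*(h)-\tfrac12\|h\|_\Sigma^2\Big\},\qquad \mathsf M_{V+\Sigma}=\mathsf M_\Sigma\mathsf M_V.\tag{9}$$

### A.2 Existing results

**Lemma A.1 (Majorizing measure theorem; Talagrand, 2021, Theorem 2.10.1).** *There is a universal $\kappa$ with the following property. For a finite set $T\subset\mathbb R^d$, let $w(T)=\mathbb E\max_{h\in T}\langle h,G\rangle$ with $G$ standard Gaussian. There are nonempty sets $T_j\subset T$, $j\ge0$, with $|T_j|\le2^{2^j}$ and*

$$\max_{h\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(h,T_j)\le\kappa\,w(T).$$

We also use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
- **Duhamel's formula.** Let $Y,Z$ be symmetric matrices. In an orthonormal basis in which $e^Y=\operatorname{diag}(p_i)$,
$$\frac{d^2}{d\epsilon^2}\operatorname{tr}e^{Y+\epsilon Z}\Big|_{\epsilon=0}=\sum_{i,j}L(p_i,p_j)Z_{ij}^2.\tag{10}$$
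- **Spherical caps.** For $\epsilon\in(0,1]$, the unit sphere of $\mathbb R^m$ has an $\epsilon$-net of size at most $(3/\epsilon)^m$. Hence every cap of Euclidean radius $\epsilon$ has uniform measure at least $(\epsilon/3)^m$.

## B Auxiliary results

The spaces $\mathcal H$ and $\mathcal K$ are finite-dimensional until Lemma B.5. Write $Q_t=S_t^*W_t^{-1}S_t$, so that $\rho_t^2=\|Q_t\|_{\rm op}$. For $1\le g\le\gamma$, put

$$D(g,\gamma)=100\,\ell(g)\log(2+\gamma).$$

The first lemma combines a matrix version of the quadratic recursion of Lai and Wei (1982) with the trace-exponential method. We subtract the identity inside the trace, in the manner of intrinsic-dimension bounds (Minsker, 2017). The key point is the uneven split (8): the growth of $W$ absorbs the large part of the Itô correction, and only a small part is charged to $\Gamma$.

**Lemma B.1 (Gaussian increments).** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian elements of $\mathcal E$. Let $(\Sigma_t,B_t)$ be Borel functions of $\xi_1,\dots,\xi_{t-1}$ satisfying the first condition in (3), and let $\eta_t=\Sigma_t^{1/2}\xi_t$. For $1\le g\le\gamma$,*

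$$\mathbb E\big[\rho_n^2\,\mathbf 1\{g_n<g,\ \gamma_n<\gamma\}\big]\le D(g,\gamma).$$

*Proof.* Realize the $\xi_t$ as unit-time increments of a standard Brownian motion in $\mathcal E$, with coordinates $b^k$ in an orthonormal basis $(E_k)$. On $(t-1,t]$, put $A_k=\Sigma_t^{1/2}E_k$ and $B=B_t$, so that $\sum_kA_kA_k^*\preceq B$. Interpolate the processes by

$$dS=\sum_kA_k\,db^k,\qquad dW=B\,ds,\qquad d\Gamma=\dot\Gamma\,ds,\quad \dot\Gamma=\sum_kA_k^*W^{-1}A_k.$$

At integer times these agree with the discrete processes. With $X_k=A_k^*W^{-1}S$, Itô's formula gives

$$dQ=\sum_k(X_k+X_k^*)\,db^k+\big(\dot\Gamma-S^*W^{-1}BW^{-1}S\big)\,ds.$$

Using $\sum_kA_kA_k^*\preceq B$ and $W^{-1/2}SS^*W^{-1/2}\preceq\|Q\|_{\rm op}I$, we obtain

$$\sum_kX_k^*X_k\preceq S^*W^{-1}BW^{-1}S,\qquad \sum_kX_kX_k^*\preceq\|Q\|_{\rm op}\dot\Gamma.\tag{11}$$

Fix $q\ge4g$ and set

$$\beta=\frac{\log(1+2g)}{4g},\qquad a=1+\frac q{2g},\qquad Y=\beta(Q-a\Gamma).$$

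Let $\theta$ be the first time at which $\|Q\|_{\rm op}\ge q$, $\|\Gamma\|_{\rm op}\ge g$ or $\operatorname{tr}\Gamma\ge\gamma$, truncated at $n$.

Inequality (8) reads $2\beta L(p,p')\le p/(2g)+p'$. By (10) and the symmetry of $L$, the second-order term in Itô's formula for $\operatorname{tr}e^Y$ is

$$\begin{aligned}
\frac{\beta^2}2\sum_{k,i,j}L(p_i,p_j)\big((X_k)_{ij}+(X_k)_{ji}\big)^2
&\le2\beta^2\sum_{k,i,j}L(p_i,p_j)(X_k)_{ij}^2\\
&\le\beta\sum_{k,i,j}\Big(\frac{p_i}{2g}+p_j\Big)(X_k)_{ij}^2\\
&=\beta\operatorname{tr}\Big[e^Y\sum_k\Big(\frac{X_kX_k^*}{2g}+X_k^*X_k\Big)\Big].
\end{aligned}$$

The first-order drift is $-\beta\operatorname{tr}\big[e^Y\big(\frac q{2g}\dot\Gamma+S^*W^{-1}BW^{-1}S\big)\big]$. By (11), the total drift is nonpositive up to time $\theta$.

Consider $N=\operatorname{tr}(e^Y-I)+1+\beta a\gamma$. Since $Y\succeq-\beta a\Gamma$, the negative eigenvalues of $Y$ sum to at least $-\beta a\gamma$ up to time $\theta$. Applying $e^y-1\ge y$ to these eigenvalues gives $N\ge e^{\lambda_{\max}(Y)}$. Thus $N$ stopped at $\theta$ is a nonnegative local supermartingale, and $\mathbb EN_\theta\le1+\beta a\gamma$.

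The process $\Gamma$ is increasing. So on the event $\{\rho_n^2\ge q,\ g_n<g,\ \gamma_n<\gamma\}$ we have $\|Q_\theta\|_{\rm op}=q$, and therefore $\lambda_{\max}(Y_\theta)\ge\beta(q-ag)\ge\beta q/4$. Put $u=\beta q/8$. Since $a\le3q/(4g)\le3q/4$, this event has probability at most

$$(1+6\gamma u)e^{-2u}\le6\gamma e^{-u}.$$

Integrating over $q$, the expectation in the lemma is at most

$$4g+\int_0^\infty\min\{1,6\gamma e^{-\beta q/8}\}\,dq=4g+16\,\ell(2g)\log(6e\gamma).$$

To finish, use $g\le\ell(g)\log(2+\gamma)$, $\ell(2g)\le2\ell(g)$ and $6e\gamma\le27\gamma\le(2+\gamma)^3$. ∎

For Gaussian vectors, the next lemma holds with $c_0=1$ and is the classical infimum-convolution inequality (Maurey, 1991; Bobkov and Götze, 1999). For sub-Gaussian vectors it is an exponential counterpart of the convex comparison of van Handel (2025). What matters here is that the universal constant appears only on the right-hand side.

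**Lemma B.2 (Infimum convolution for sub-Gaussian vectors).** *There is a universal $c_0\ge1$ such that, for every $\Sigma$-sub-Gaussian vector $\eta$ in a Euclidean space and every finite nonnegative convex $f$,*

$$\log\mathbb E\exp\big(\mathsf M_\Sigma f(\eta)\big)\le\mathbb Ef(c_0G_\Sigma).$$

*Proof.* Almost surely $\eta$ lies in the range of $\Sigma$, so $\eta=\Sigma^{1/2}\xi$ for an $I$-sub-Gaussian $\xi$. Replacing $f$ by $f\circ\Sigma^{1/2}$, we may assume $\Sigma=I$.

The supremum in (9) can be restricted to a countable dense subset of the graph of $f^*$. By monotone convergence, it suffices to show that, for every finite $T$ and every $b:T\to\mathbb R$,

$$\log\mathbb E\exp\max_{h\in T}\Big\{\langle h,\xi\rangle-\tfrac12\|h\|^2+b(h)\Big\}\le\mathbb E\max_{h\in T}\{c_0\langle h,G\rangle+b(h)\}.\tag{12}$$

*Step 1: the case $b=0$, with an additive error.* We show that

$$\log\mathbb E\exp\max_{h\in T}\Big\{\langle h,\xi\rangle-\tfrac12\|h\|^2\Big\}\le36\kappa\,w(T)+6.\tag{13}$$

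Take $T_j$ from Lemma A.1 and let $\pi_jh$ be a nearest point to $h$ in $T_j$. As $T$ is finite, $\pi_jh=h$ for large $j$. Call $\pi_jh-\pi_{j-1}h$ a link of level $j$. There are at most $2^{2^{j+1}}$ such links, and

$$\sum_{j\ge1}2^{j/2}\|\pi_jh-\pi_{j-1}h\|\le A:=3\kappa\,w(T).$$

Let $J\ge0$ be least with $N:=2^J\ge A$. Then $N\le2A+1$.

For $a\in T_J$, define a measure of mass at most one by $d\mathbb P_a=e^{\langle a,\xi\rangle-\|a\|^2/2}\,d\mathbb P$. The sub-Gaussian bound at $a+s$ gives

$$\int e^{\langle s,\xi-a\rangle}\,d\mathbb P_a\le e^{\|s\|^2/2}\qquad\text{for all }s.$$

Let $R_a$ be the least $u\ge0$ such that $\langle s,\xi-a\rangle\le u2^{j/2}\|s\|$ for every link $s$ of every level $j>J$. For $u\ge4$, Chernoff's bound and a union bound give

$$\mathbb P_a[R_a>u]\le\sum_{j>J}e^{2^j(2\log2-u^2/2)}\le\sum_{j>J}e^{-2^ju}\le2e^{-2Nu}.$$

Hence $\int e^{NR_a}\,d\mathbb P_a\le e^{4N}+\int_4^\infty2Ne^{-Nu}\,du\le2e^{4N}$.

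If $\pi_Jh=a$, summing over links gives $\langle h-a,\xi-a\rangle\le NR_a$. Moreover,

$$\langle h,\xi\rangle-\tfrac12\|h\|^2=\langle a,\xi\rangle-\tfrac12\|a\|^2+\langle h-a,\xi-a\rangle-\tfrac12\|h-a\|^2.$$

The expectation in (13) is therefore at most $\sum_{a\in T_J}\int e^{NR_a}\,d\mathbb P_a\le2^{N+1}e^{4N}\le e^{6N}$. This proves (13).

*Step 2: tensorization by types, after Liu (2025).* Set $c_0=\max\{1,36\kappa\}$, and denote the left and right sides of (12) by $\mathcal L$ and $\mathcal R$. The concatenation of $n$ independent copies of $\xi$ is $I$-sub-Gaussian.

Partition $T^n$ according to the empirical distribution of $(h_1,\dots,h_n)$. There are at most $(n+1)^{|T|}$ classes. On each class $T'$, the sum $\sum_ib(h_i)$ has a constant value $b'$, and

$$b'+c_0w(T')=\mathbb E\max_{T'}\sum_i\big(c_0\langle h_i,G_i\rangle+b(h_i)\big)\le n\mathcal R.$$

By independence, $e^{n\mathcal L}$ is the expected exponential of the corresponding maximum over $T^n$. Applying (13) to each class and summing gives

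$$n\mathcal L\le n\mathcal R+6+|T|\log(n+1).$$

Divide by $n$ and let $n\to\infty$. ∎

We now apply Lemma B.2 to the value function of the Gaussian problem. The use of such a function follows Burkholder's method; see Foster et al. (2018).

**Proposition B.3 (Fixed budgets).** *Assume (2) and (3). For $1\le g\le\gamma$ and $x>0$,*

$$\mathbb P\Big[\exists t:\ g_t<g,\ \gamma_t<\gamma,\ \rho_t>c_0\sqrt{D(g,\gamma)}+\sigma\sqrt{2x}\Big]\le e^{-x}.$$

*Proof.* Put $R=c_0\sqrt{D(g,\gamma)}$.

*Step 1: the value function.* A state is a pair $z=(W,\Gamma)$ with $W\succ0$ and $\Gamma\succeq0$. An action is a pair $\alpha=(\Sigma,B)$ with $\Sigma\succeq0$ and $\mathbb E_G[G_\Sigma G_\Sigma^*]\preceq B$. The next state $z\alpha=(W+B,\Gamma+\Delta(W,\Sigma,B))$ is continuous in $(z,\alpha)$. For $y\in\mathcal E$, define

$$f_0(y,z)=\|W^{-1/2}y\|_{\rm op}^2\,\mathbf 1\{\|\Gamma\|_{\rm op}<g,\ \operatorname{tr}\Gamma<\gamma\},\qquad f_{k+1}(y,z)=\sup_\alpha\mathbb E_Gf_k(y+c_0G_\Sigma,z\alpha).$$

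Each $f_k$ is nonnegative and convex in $y$, and the action $(0,0)$ shows that $f_k\ge f_0$. The function $f_0$ is lower semicontinuous. Writing $G_\Sigma=\Sigma^{1/2}G_I$, Fatou's lemma and induction show that the expectation above is lower semicontinuous in $(y,z,\alpha)$, and that $f_{k+1}$ is lower semicontinuous. In particular, the supremum may be restricted to a fixed countable dense set of actions.

Let $f_k^N$ be defined by the same recursion using only the first $N$ of these actions. By induction and monotone convergence, $f_k^N\uparrow f_k$. Choosing the first maximizing action at each step represents $f_k^N(y,z)$ as

$$\mathbb Ef_0\big(y+c_0S'_k,\,(W'_k,\Gamma+\Gamma'_k)\big),$$

where the primed process is of the type in Lemma B.1, with regularizer $W$. Since $W'_k\succeq W$ and $\Gamma\succeq0$, that lemma and Minkowski's inequality give

$$\sqrt{f_k(y,z)}\le\|W^{-1/2}y\|_{\rm op}+R.\tag{14}$$

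In particular, $f_k$ is finite.

*Step 2: a supermartingale.* Return to the given process, and fix $n\in\mathbb N$ and $\lambda>0$. Put $z_t=(W_t,\Gamma_t)$ and $V_t=\sum_{i\le t}\Sigma_i$, both of which are predictable. Define

$$\Phi_t=\mathsf M_{V_t}\big[\lambda f_{n-t}(\cdot,z_t)\big](S_t),\qquad0\le t\le n.$$

This process is adapted, because by continuity the defining infimum can be taken over a countable set.

The convex function $\phi(y)=\mathsf M_{V_{t-1}}[\lambda f_{n-t}(\cdot,z_t)](S_{t-1}+y)$ is determined by $\mathfrak F_{t-1}$, and (9) gives $\Phi_t=\mathsf M_{\Sigma_t}\phi(\eta_t)$. A regular conditional law of $\eta_t$ is almost surely $\Sigma_t$-sub-Gaussian: apply (2) on a countable dense set and extend by Fatou's lemma. Lemma B.2 therefore gives

$$\begin{aligned}
\log\mathbb E[e^{\Phi_t}\mid\mathfrak F_{t-1}]&\le\mathbb E_G\,\phi(c_0G_{\Sigma_t})\\
&\le\inf_w\Big\{\lambda\,\mathbb E_Gf_{n-t}\big(S_{t-1}-V_{t-1}^{1/2}w+c_0G_{\Sigma_t},\,z_t\big)+\tfrac12\|w\|^2\Big\}\le\Phi_{t-1}.
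\end{aligned}$$

The last inequality holds because $(\Sigma_t,B_t)$ is an action taking $z_{t-1}$ to $z_t$. By (14), $\Phi_0\le\lambda R^2$. Ville's inequality shows that, with probability at least $1-e^{-x}$, we have $\Phi_t\le\lambda R^2+x$ for all $t\le n$.

*Step 3: from $\Phi_t$ to $\rho_t$.* For $w\in\mathcal E$, the second condition in (3) gives

$$\langle h\otimes v,V_t^{1/2}w\rangle\le\|h\otimes v\|_{V_t}\|w\|\le\sigma\|h\|_{W_t}\|v\|\|w\|.$$

Thus $\|W_t^{-1/2}(V_t^{1/2}w)\|_{\rm op}\le\sigma\|w\|$. If $g_t<g$ and $\gamma_t<\gamma$, then $f_{n-t}\ge f_0$ yields

$$\rho_t\le\sqrt{f_{n-t}(S_t-V_t^{1/2}w,z_t)}+\sigma\|w\|\qquad\text{for every }w.$$

Apply Cauchy–Schwarz and minimize over $w$. On the event of Step 2,

$$\rho_t^2\le(\lambda^{-1}+2\sigma^2)\Phi_t\le(\lambda^{-1}+2\sigma^2)(\lambda R^2+x).$$

For $\lambda=\sqrt{x/2}/(\sigma R)$, the right side equals $(R+\sigma\sqrt{2x})^2$. This proves the claim for $t\le n$, and we let $n\to\infty$. ∎

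The next lemma is a variant of the usual Gaussian mixture and sphere-covering arguments. It is needed only when $m$ is small compared with $g_t$.

**Lemma B.4 (Few columns).** *Assume (2) and (3), and let $x>0$. With probability at least $1-e^{-x}$, for all $t$,*

$$\rho_t\le\sqrt{g_t+2\sigma^2x}+4\sqrt m\,\mathbf 1\{m\ge2\}.$$

*Proof.* Fix a unit vector $v\in\mathcal K$. The vector $\eta_tv/\sigma$ is conditionally sub-Gaussian with proxy $K=\sigma^{-2}\mathbb E_G[G_{\Sigma_t}v\otimes G_{\Sigma_t}v]$, and $K\preceq B_t$ by (3). Put $y=S_{t-1}v/\sigma$ and let $h\sim N(0,W_t^{-1})$ be auxiliary. Then

$$\begin{aligned}
\mathbb E\big[e^{\langle v,Q_tv\rangle/(2\sigma^2)}\mid\mathfrak F_{t-1}\big]
&=\mathbb E_h\,\mathbb E\big[e^{\langle h,\,y+\eta_tv/\sigma\rangle}\mid\mathfrak F_{t-1}\big]\le\mathbb E_h\,e^{\langle h,y\rangle+\|h\|_K^2/2}\\
&=\Big(\frac{\det W_t}{\det(W_t-K)}\Big)^{1/2}\exp\Big(\tfrac12\|y\|^2_{(W_t-K)^{-1}}\Big).
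\end{aligned}$$

Here $W_t-K\succeq W_{t-1}$, and

$$\log\frac{\det W_t}{\det(W_t-K)}=\int_0^1\operatorname{tr}[(W_t-sK)^{-1}K]\,ds\le\int_0^1\operatorname{tr}[(W_t-sB_t)^{-1}K]\,ds=\frac{\langle v,(\Gamma_t-\Gamma_{t-1})v\rangle}{\sigma^2}.$$

So $\exp\big(\langle v,(Q_t-\Gamma_t)v\rangle/(2\sigma^2)\big)$ is a supermartingale started at $1$, and so is its average over the unit sphere. With probability at least $1-e^{-x}$, this average never exceeds $e^x$. For $m=1$ this is the claim.

For $m\ge2$, every unit vector $v$ within distance $\epsilon\le1$ of a top unit eigenvector of $Q_t$ satisfies $\langle v,Q_tv\rangle\ge(1-\epsilon^2)\rho_t^2$. The bound on the measure of a cap gives

$$(1-\epsilon^2)\rho_t^2\le g_t+2\sigma^2x+2m\log(3/\epsilon).$$

We may assume $\rho_t\ge\sqrt m$. Taking $\epsilon=\sqrt m/\rho_t$ and using $\log u\le u/e$, we get $\rho_t^2\le g_t+2\sigma^2x+4\sqrt m\,\rho_t$, which implies the claim. ∎

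**Lemma B.5 (Infinite dimensions).** *Proposition B.3 holds for all separable $\mathcal H$ and $\mathcal K$. Lemma B.4 holds for all separable $\mathcal H$ and finite $m$.*

*Proof.* Take finite-rank orthogonal projections $P_d\uparrow I$ on $\mathcal H$ and $\Pi_d\uparrow I$ on $\mathcal K$, with $\Pi_d=I$ if $m<\infty$. The increments $P_d\eta_t\Pi_d$ satisfy (2) with the covariance of $P_dG_{\Sigma_t}\Pi_d$ as proxy. They satisfy (3) with $P_dB_tP_d$ and the same $\sigma$. Use the regularizer $P_dUP_d$ on the range of $P_d$.

The formula $\langle y,W^{-1}y\rangle=\sup_h\{2\langle h,y\rangle-\|h\|_W^2\}$ shows that $P_d(P_dWP_d)^{-1}P_d\preceq W^{-1}$. Hence $\Gamma_t^{(d)}\preceq\Pi_d\Gamma_t\Pi_d$, so $g_t^{(d)}\le g_t$ and $\gamma_t^{(d)}\le\gamma_t$. Also,

$$\rho_t^{(d)}=\sup\big\{\langle h,S_tv\rangle:\ h\in\operatorname{Ran}P_d,\ \|h\|_{W_t}\le1,\ v\in\operatorname{Ran}\Pi_d,\ \|v\|\le1\big\}\uparrow\rho_t.$$

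In either failure event, replace $\rho_t$ by $\rho_t^{(d)}$ while keeping $g_t$ and $\gamma_t$. The resulting events have probability at most $e^{-x}$ by the finite-dimensional results, and they increase to the original failure event. ∎

## C Proofs of main theorems

### C.1 Proof of Theorem 3.1

Assume $\delta<1$, since otherwise there is nothing to prove. For $m=1$, the result is Lemma B.4, extended by Lemma B.5. Let $m\ge2$.

For all integers $0\le i\le j$, apply Proposition B.3 with

$$g=2^i,\qquad\gamma=2^j,\qquad x=\log(1/\delta)+(i+j+3)\log2.$$

The failure probabilities sum to at most $\delta/2$. Given $t$, take the least $i,j\ge0$ with $g_t<2^i$ and $\gamma_t<2^j$. Then $i\le j$, $2^i\le\max\{1,2g_t\}$ and $2^j\le\max\{1,2\gamma_t\}$. Consequently,

$$\ell(2^i)\le2\ell(g_t),\qquad\log(2+2^j)\le2\log(2+\gamma_t),\qquad(i+j+3)\log2\le5\log(2+\gamma_t).$$

So with probability at least $1-\delta/2$, for all $t$,

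$$\rho_t\le\sigma\sqrt{2\log(1/\delta)}+(20c_0+4)\sqrt{\ell(g_t)\log(2+\gamma_t)}.\tag{15}$$

This settles the case $m=\infty$. For finite $m\ge2$, Lemma B.4 with $x=\log(2/\delta)$ gives, with probability at least $1-\delta/2$, for all $t$,

$$\rho_t\le\sqrt{g_t+2\sigma^2\log(1/\delta)}+5\sqrt m.\tag{16}$$

Work on the intersection of these two events, and put $d_t=\min\{m,2+\gamma_t\}\ge2$.

- If $m^2\le1+g_t$, then (7) gives $m\le\ell(g_t)\le2\ell(g_t)\log d_t$, and (16) implies (6).
- If $m^2>1+g_t$, then $2+\gamma_t\le2+mg_t\le m^3$. Hence $\log(2+\gamma_t)\le3\log d_t$, and (15) implies (6).

In both cases $c_\star=\sqrt3\,(20c_0+4)$ suffices. ∎

### C.2 Proof of Theorem 3.2

Creation operators are a standard source of extremal examples for Khintchine-type inequalities; see Haagerup and Musat (2007) for the fermionic case. We use the bosonic ones. Put

$$r=\min\{m,\gamma/g\},\qquad k=1+\Big\lfloor\frac{\log r}{\log(9g)}\Big\rfloor,\qquad n=\lfloor g\rfloor k.$$

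Let $\mathcal K$ and $\mathcal H$ be the spaces of symmetric tensors over $\mathbb R^n$ of orders $k-1$ and $k$. Let $A_jv$ be the orthogonal projection of the tensor product of $e_j$ and $v$ onto $\mathcal H$. In the orthonormal bases indexed by multi-indices $\nu$, the operator $A_j$ raises $\nu_j$ by one and multiplies by $\sqrt{(\nu_j+1)/k}$. Therefore

$$\sum_jA_jA_j^*=I,\qquad\sum_jA_j^*A_j=\frac{n+k-1}k\,I.$$

Let $\eta_1=\sum_j\xi_jA_j$ with $\xi$ standard Gaussian in $\mathbb R^n$, and let $U=2I$. Then $W_1=3I$ and

$$\Gamma_1=\log(3/2)\,\frac{n+k-1}k\,I\preceq gI.$$

If $k=1$, then $\dim\mathcal K=1\le r$. If $k\ge2$, then

$$\dim\mathcal K=\binom{n+k-2}{k-1}\le\big(e(2g+1)\big)^{k-1}\le(9g)^{k-1}\le r.$$

Thus $\dim\mathcal K\le m$, $g_1\le g$ and $\gamma_1\le rg\le\gamma$.

The operator $\eta_1$ maps $\xi^{\otimes(k-1)}$ to $\xi^{\otimes k}$, so $\rho_1^2\ge\|\xi\|^2/3$. By the Paley–Zygmund inequality, $\mathbb P[\|\xi\|^2\ge n/10]\ge0.81/3>\delta$. The Gaussian tail gives $\mathbb P[\xi_1^2\ge c'\log(1/\delta)]>\delta$ for a universal $c'>0$. Hence

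$$\mathbb P\big[3\rho_1^2\ge\max\{n/10,\ c'\log(1/\delta)\}\big]>\delta.$$

It remains to bound $n$ from below. We have $n\ge gk/2\ge g/2$. Moreover,

$$k\ge\frac{\log(9gr)}{2\log(9g)},\qquad9gr\ge\min\{m,2+\gamma\},\qquad\log(9g)\le4\log(1+g).$$

These give $n\ge\ell(g)\log\min\{m,2+\gamma\}/16$, which completes the proof. ∎

### C.3 Proof of Proposition 3.3

Set $d_n=1$ and choose $d_{n-1}\le\dots\le d_0$ successively. Let $Z_t$ be independent $d_t\times d_{t-1}$ matrices with independent $N(0,1/d_{t-1})$ entries. Take $d_{t-1}$ so large that

$$d_t\,d_{t-1}^{1/p-1}\le\frac1n,\qquad\mathbb P\big[Z_tZ_t^*\succeq\tfrac12I\big]\ge1-\frac1{2n}.$$

This is possible because $p>1$, and by the law of large numbers.

Let $\mathcal K=\mathcal K_0=\mathbb R^{d_0}$, $\mathcal H=\bigoplus_{t=1}^n\mathbb R^{d_t}$ and $U=I$. Given a $d_{t-1}$-dimensional subspace $\mathcal K_{t-1}$ with a predictable orthonormal basis, let $\eta_t$ act as $Z_t$ from $\mathcal K_{t-1}$ to the $t$-th summand and vanish on $\mathcal K_{t-1}^\perp$. Put $\mathcal K_t=\operatorname{Ran}\eta_t^*\subset\mathcal K_{t-1}$, which has dimension $d_t$ almost surely. Let $P_t$ be the orthogonal projection onto $\mathcal K_t$.

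The canonical $B_t$ is the projection onto the $t$-th summand. Thus $W_n=2I$ and

$$\Gamma_n=\log2\sum_{t=1}^n\frac{d_t}{d_{t-1}}P_{t-1},\qquad\|\Gamma_n\|_p\le\sum_{t=1}^nd_t\,d_{t-1}^{1/p-1}\le1.$$

With probability at least $1/2$, we have $\eta_t^*\eta_t\succeq P_t/2\succeq P_n/2$ for every $t$. The increments have orthogonal ranges, so on this event

$$S_n^*W_n^{-1}S_n=\frac12\sum_t\eta_t^*\eta_t\succeq\frac n4P_n.\qquad∎$$

### C.4 Proof of Theorem 4.1

Take $\mathcal K=\mathcal V$, $\mathcal H=\mathcal U$ and $\eta_t=M_t\Xi_t^*$. Condition (2) holds with the covariance of $M_tZ_t^*$ as proxy. Condition (3) holds with $B_t=\tau M_tM_t^*$ and $\sigma^2=s^2/\tau$. For $U=\tau\lambda I$ we have $W_t=\tau C_t$.

With $K=M_t^*C_{t-1}^{-1}M_t$, the push-through identity gives

$$\int_0^1M_t^*(C_{t-1}+aM_tM_t^*)^{-1}M_t\,da=\int_0^1K(I+aK)^{-1}\,da=\log(I+K).$$

Hence $\Gamma_t=\Lambda_t/\tau$. By Theorem 3.1, with probability at least $1-\delta$, we have $\|C_t^{-1/2}S_t\|_{\rm op}\le r_t$ for all $t$. Finally,

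$$(\widehat F_t-F_\star)C_t^{1/2}=S_t^*C_t^{-1/2}-\lambda F_\star C_t^{-1/2},$$

and the last term has operator norm at most $\sqrt\lambda\,\|F_\star\|_{\rm op}$. Applying this identity to $C_t^{-1/2}u$ gives the result. ∎

### C.5 Proof of Corollary 4.2

Let $\Sigma_t=\eta_t\otimes\eta_t$, an operator of rank at most one on $\mathcal E$. Let $\mathfrak F'_{t-1}$ be generated by $\mathfrak F_{t-1}$ and $\Sigma_t$. Since $\mathfrak F'_{t-1}\subset\mathfrak F_t\subset\mathfrak F'_t$, this is a filtration for which $\eta_t$ is adapted and $\Sigma_t$ is predictable.

Changing the sign of $\eta_t$ leaves $\Sigma_t$ unchanged, so $\eta_t$ is still symmetric given $\mathfrak F'_{t-1}$. Therefore

$$\mathbb E\big[e^{\langle H,\eta_t\rangle}\mid\mathfrak F'_{t-1}\big]=\cosh\langle H,\eta_t\rangle\le e^{\|H\|_{\Sigma_t}^2/2}.$$

The canonical choice is $B_t=\eta_t\eta_t^*$, and the computation in C.4 gives the stated formula for $\Gamma_t$. Theorem 3.1 now applies. ∎
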